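# Sliding Windows and Replay Buffers Cannot Replace Memory: Exact Minimax Regret for Online Sparse Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online hard-thresholding methods often combine a small sparse state with a window of recent observations. We determine what any such method can achieve. For $s_0$-sparse quantile regression with a standard Gaussian design in dimension $p$, consider a learner with $M$ bits of state and unrestricted access to its last $W$ observations. When $T/W$ is a smaller power of $p$ than $p/M$, the minimax regret is asymptotic to

$$\frac{\tau(1-\tau)}{f(0)}\;s_0\,\frac TW\Big(\sqrt{\log(p/M)}-\sqrt{\log(T/W)}\Big)^2,$$

where $f$ is the noise density. Candidate screening with delayed hard thresholding attains this value. Choosing adaptively which $W$ observations to store improves it by at most a constant factor, provided that $W$ is not polynomially larger than $M$. For general designs and horizons, the minimax regret is $s_0\min(T/W,p/M)$ up to logarithms. The lower bounds rest on two new information inequalities for learners that can reread stored data.

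## 1 Introduction

A high-dimensional stream is usually too large to keep, so an online method must decide what to retain. It can keep summaries, such as a sparse iterate, or raw observations, such as a sliding window or a replay buffer. This paper determines how much the second resource can compensate for a shortage of the first.

Independent observations arrive from the model

$$Y_t=X_t^\top\beta^*+\varepsilon_t,\qquad \mathbb P(\varepsilon_t\le0\mid X_t)=\tau,\qquad \|\beta^*\|_0\le s_0\ll p .$$

The learner chooses $\beta_t$ before seeing $(X_t,Y_t)$. With the check loss $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$, its regret is

$$\mathcal R_T=\sum_{t=1}^T\mathbb E\,\mathcal L(\beta_t),\qquad \mathcal L(\beta)=\mathbb E\{\rho_\tau(Y-X^\top\beta)-\rho_\tau(\varepsilon)\}.$$

Zhou and Lin (2026) proposed adaptive iterative hard thresholding (AIHT) for this problem. It screens candidate coordinates with a sliding-window subgradient, lets them accumulate signal, and then thresholds. They prove logarithmic regret for the window objective, assuming that after a burn-in period the candidates cover the true support. The length and cost of that period are left open. We ask how soon any algorithm with the same resources can find the support, and what regret it incurs meanwhile.

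With $O(p)$ writable numbers, streaming sparse regression has nearly optimal rates (Steinhardt, Wager and Liang, 2014). Lower bounds for smaller memory or communication are due to Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016), Dagan and Shamir (2018) and Garg et al. (2026). For machines holding disjoint samples, Amiraz, Krauthgamer and Nadler (2022) and Fonseca and Nadler (2023) recover the support by voting on the largest coordinates. The exponent in our screening analysis already appears in the upper bounds of Amiraz et al.

These lower bounds either charge for all stored data or divide the data into disjoint batches. Neither approach covers a window. The window contains $Wp$ numbers, so charging for it gives no useful bound. Consecutive steps also share observations, which destroys the product structure behind the communication arguments. For example, one step can encrypt its message with an observation that the next step also sees.

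The paper makes three contributions. First, it proves information inequalities for overlapping windows and for arbitrary adaptive buffers (Theorems 1 and 2). Second, it derives a sharp threshold for support entry and the exact minimax regret (Theorems 3 and 4), with bounds matching up to logarithms in general (Theorem 5). Third, it obtains the exact dynamic regret under changepoints, without a detectability condition (Corollary 6).

## 2 Methodology

### 2.1 Notation and preliminaries

Write $S=\operatorname{supp}(\beta^*)$. The map $H_s$ keeps the $s$ largest coordinates in magnitude, and $\Pi_R$ projects onto the Euclidean ball of radius $R$. The score is

$$\psi_t(\beta)=X_t(\tau-\mathbf 1\{Y_t\le X_t^\top\beta\}).$$

A **window learner** carries $M$ bits from one step to the next. At step $t$ it reads these bits, the clock, a random seed, and observations $t-W+1,\dots,t$. It then outputs its new state and $\beta_{t+1}$. Computation within a step is unrestricted, and predictions may be dense. AIHT with working sparsity $s$, $m$ candidates and $O(\log(pT))$-bit arithmetic is a window learner with $M=O((s+m)\log(pT))$.

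A **buffer learner** instead reads the new observation and at most $W$ stored observations, with their time stamps. It chooses which of them to keep by any rule. Discarded observations are lost. This covers sliding windows, reservoir sampling and prioritized replay.

### 2.2 Support entry with stored observations

We first study a problem with one hidden coordinate. Rows $\xi_1,\xi_2,\dots$ each have $p$ entries. Under $P_0$, all entries are independent with law $Q$. Under $P_j$, the entry $\xi_{tj}$ instead has density $L_t$ with respect to $Q$, for every $t$. We call such a row *planted*, and a row drawn from $P_0$ *null*. For a set $D$ of times, let $L(D)=\prod_{t\in D}L_t$, evaluated along one column.

For a window of $d$ rows, define

$$\pi_t(\alpha)=\inf_{\lambda>0}\Big\{\lambda\alpha+\mathbb E_Q\big(L(\{t,\dots,t+d-1\})-\lambda\big)_+\Big\}.$$

By the Neyman–Pearson lemma, this is the greatest power of a level-$\alpha$ test that examines one column of one window.

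**Theorem 1 (Sliding windows).** *Let $\sigma_0$ be fixed, and let $\sigma_t=F_t(\sigma_{t-1},\xi_{t-d+1},\dots,\xi_t)$ take at most $2^M$ values. If $\widehat S\subseteq[p]$ is a function of $\sigma_n$, then*

$$\frac1p\sum_{j=1}^pP_j(j\in\widehat S)^2\le\frac{\mathbb E_0|\widehat S|}{p}+210\,d\sum_{t=1}^n\pi_t(M/p).$$

**Remarks.** No condition is imposed on the likelihood ratios. The bound has the same form as the success rate of screening. By Markov's inequality, the $m$ columns with the largest window likelihood ratios, with ties broken at random, include the planted column with probability at least $\pi_t(m/2p)/2$. The exact constant in Theorem 4 requires both that the bound be linear in $n$ and that it involve only $d$ rows at a time.

**Theorem 2 (Adaptive buffers).** *Let $\sigma_0$ be fixed, and let $\sigma_t=F_t(\sigma_{t-1},(\xi_i)_{i\in B_{t-1}},\xi_t)$ take at most $2^M$ values, with $M\ge1$. Suppose that $\sigma_t$ determines $B_t\subseteq B_{t-1}\cup\{t\}$, that $|B_t|\le W$, and that $B_0=B_n=\varnothing$. Fix an integer $K\ge2$ and $\lambda\ge2$. Assume that every deterministic $D$ with $|D|\le(K+1)W$ satisfies*

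$$\mathbb E_Q\big[(1+L(D))\mathbf 1\{L(D)\notin[1/\lambda,\lambda]\}\big]\le1/p. \tag{1}$$

*Then there is $C_K$, depending only on $K$, such that for every $\widehat S\subseteq[p]$ that is a function of $\sigma_n$,*

$$\frac1p\sum_{j=1}^pP_j(j\in\widehat S)\le\frac{2\,\mathbb E_0|\widehat S|}p+\lambda^{C_K}\lceil n/W\rceil^{1+5/\log_2K}\,\frac Mp .$$

### 2.3 Screening and delayed hard thresholding

Take $s=C_*s_0$ and $m=\lfloor c_1M/\log(pT)\rfloor$. The constants $C_*,c_1,C_1,\eta$ and $\gamma\in(0,1)$ are chosen in Appendix A.5. Numbers added to a counter are first rounded toward zero to a multiple of $1/T$ in $[-T,T]$.

The first algorithm is IHT with growing batches, in the spirit of Jain, Tewari and Kar (2014) and Murata and Suzuki (2018).

**Algorithm 1.** Start from $\beta^{(0)}=0$. In epoch $i=0,1,\dots$, predict $\beta^{(i)}$ and compute an average score $\bar\psi$ at $\beta^{(i)}$ in one of two modes.

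- *Window mode.* Wait for $n_i=\min(\lceil\gamma^{-i}\rceil,W)$ observations and read them from the window.
- *Sweep mode.* Visit the coordinates in groups of $m$. Use counters and $n_i=\lceil\gamma^{-i}\rceil$ fresh observations for each group, retaining only the running top $s$ entries of $\beta^{(i)}+\eta\bar\psi$.

Set $\beta^{(i+1)}=\Pi_RH_s(\beta^{(i)}+\eta\bar\psi)$, rounded toward zero to multiples of $1/T$.

The second algorithm uses the candidate rule of Zhou and Lin. Its epochs do not shrink, and each candidate receives the same total step size $1/f_0$, where $f_0$ is the noise density at zero.

**Algorithm 2.** Run Algorithm 1 in window mode until the first $i$ with $n_i=W$. Freeze $\widehat\beta=\beta^{(i)}$ and set $\widehat\Delta=0$. From then on, predict $\Pi_R(\widehat\beta+\widehat\Delta)$ and repeat these steps.

1. *Screen.* After $W$ fresh observations, let $A$ be the union of $\operatorname{supp}(\widehat\beta)$ and the $m$ coordinates with the largest absolute window score at $\widehat\beta$.
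2. *Accumulate.* For $j\in A$, average $\psi_{tj}(\widehat\beta)$ over the next $k=W\lceil\log p\rceil$ observations, obtaining $\bar\psi_j$.
3. *Threshold.* For $j\in A$, set $\widehat\Delta_j=f_0^{-1}\bar\psi_j\mathbf 1\{|\bar\psi_j|>\vartheta\}$, where $\vartheta=C_1\sqrt{\log(pT)/k}$. If $\|\widehat\Delta\|_0>2s$, reset $\widehat\Delta$ to zero.

Both algorithms use $O((s+m)\log(pT))$ bits of state and run in polynomial time.

## 3 Main Theory

All proofs are in the Appendix.

### 3.1 Assumptions

Throughout, $\|\beta^*\|_0\le s_0$ and $\|\beta^*\|_2\le R$. The quantile level $\tau$, the radius $R$ and the constants below are fixed and known.

**(A1)** The $X_t$ are centered, and $\|v^\top X_t\|_{\psi_2}\le K_X\|v\|_2$ for all $v$.

**(A2)** The conditional density of $\varepsilon_t$ is at most $M_1$ everywhere and at least $m_0>0$ on $[-b_0,b_0]$.

**(A3)** $\mathbb E(v^\top X_t)^2\ge m_1\|v\|_2^2$ whenever $\|v\|_0\le s+s_0$.

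These are the first three assumptions of Zhou and Lin. Exact constants are obtained in the following special case. Put $b=\tau(1-\tau)/f_0$.

**(G)** $X_t\sim N(0,I_p)$. The noise is independent of $X_t$ and has a $C_f$-Lipschitz density $f$ with $f(0)=f_0$, where $C_f\ge f_0/b$.

The least favorable noise is the asymmetric Laplace density $f_0e^{-\rho_\tau(x)/b}$. Asymptotic statements use the following regime.

**(R)** As $p\to\infty$, $M=p^{u+o(1)}$ and $T/W=p^{v+o(1)}$ for fixed $u\in[0,1)$ and $v>0$. Moreover, $\log W=O(\log p)$ and $s_0\log p=o(\min(W,M))$.

### 3.2 The time of support entry

For fixed $r>0$, define the signal size $\theta_r=\{2br\log p/(f_0W)\}^{1/2}$.

**Theorem 3 (Sharp entry threshold).** *Assume (G) and (R).*

*(i) Suppose $\sqrt r+\sqrt v<\sqrt{1-u}$. Let the noise be asymmetric Laplace, and let $\beta^*=\theta_r\mathbf 1_S$ with $S$ uniformly random of size $s_0$. There is $c>0$ such that, for large $p$, every list $\widehat S$ of at most $M$ coordinates computed by a window learner at a given step $n\le T$ satisfies*

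$$\mathbb E|S\cap\widehat S|\le s_0p^{-c}.$$

*(ii) Suppose $\sqrt r+\sqrt v>\sqrt{1-u}$ and $\min_{j\in S}|\beta_j^*|\ge\theta_r$. With probability tending to one, the set $\operatorname{supp}(\widehat\beta)\cup\operatorname{supp}(\widehat\Delta)$ held by Algorithm 2 at time $T$ contains $S$ and has at most $s+s_0$ elements.*

**Remarks.** For $r<1-u$, support coverage takes $Wp^{(\sqrt{1-u}-\sqrt r)^2+o(1)}$ observations. No step size, thresholding schedule or sketch can improve this exponent. In particular, the theorem bounds the burn-in period of AIHT from below.

### 3.3 Regret analysis

Let $\mathcal R_T^{\rm win}$ and $\mathcal R_T^{\rm buf}$ be the minimax regrets of window and buffer learners, with the maximum taken over $\beta^*$ and the distributions in (G).

**Theorem 4 (Exact minimax regret).** *Assume (R) with $u+v<1$. Then*

$$\mathcal R_T^{\rm win}=(1+o(1))\,\frac{\tau(1-\tau)}{f_0}\,\big(\sqrt{1-u}-\sqrt v\big)^2\,\frac{s_0T\log p}{W}, \tag{2}$$

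*and Algorithm 2 attains this value. If also $W\le p^{u+o(1)}$, then for large $p$*

$$c\,\mathcal R_T^{\rm win}\le\mathcal R_T^{\rm buf}\le\mathcal R_T^{\rm win},$$

*where $c>0$ depends only on $u,v,\tau$ and $f_0$.*

**Theorem 5 (All horizons).** *There are $c,C>0$, depending only on the fixed constants, such that the following holds for $T\ge2$ and $M\ge Cs_0\log(pT)$. Under (A1)–(A3), one of the two modes of Algorithm 1, selected from $p,T,W,M$, satisfies*

$$\mathcal R_T\le Cs_0\log(pT)\Big\{\log T+\min\Big(\frac TW,\frac{p\log^2(pT)}M\Big)\Big\}.$$

*Conversely, if $s_0\le W$ and $M\le cp$, then*

$$\mathcal R_T^{\rm win}\ge\frac{c\,s_0}{\log p}\min\Big(\frac TW,\frac pM\Big).$$

**Remarks.** With about $p$ counters and no window, the regret is $O(s_0\log(pT)\log T)$. With a sparse state and a window holding $Wp$ numbers, worst-case regret grows almost linearly until $T/W$ reaches $p/M$. After that, up to logarithms, the window has no effect on it.

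This does not contradict the conditional theorem of Zhou and Lin. It shows that, for predictive regret, the cost of support discovery is polynomial in $p$ for every method with their architecture.

## 4 Regret under Distributional Shift

Suppose the stream has length $(N+1)T$ and the target changes at most $N$ times, at unknown deterministic positions. Each segment satisfies (G). Dynamic regret measures each prediction against the current target.

**Corollary 6.** *Assume (R), $u+v<1$ and $W=p^{o(1)}$. For any sequence $N=N(p)$, the minimax dynamic regret of window learners is $(1+o(1))(N+1)\mathcal R_T^{\rm win}$. It is attained by restarting Algorithm 2 every $\lfloor T/W\rfloor$ steps.*

**Interpretation.** No minimum jump size or spacing is required. In this regime, a change detector cannot improve the leading term of the worst-case regret.

## 5 Conclusion

With a small writable state, a sliding window is best used to nominate coordinates for further measurement. Screening with delayed thresholding does this optimally, down to the constant in the regret, and adaptive storage gains at most a constant factor. We have not determined the exact constant for adaptive buffers or for correlated designs.

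## Appendix A: Theoretical Proofs

### A.1 Hellinger inequalities

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is at most the relative entropy, measured in nats. For $0\le\phi\le\Lambda$ and bounded $Z$,

$$\big(\sqrt{\mathbb E_P\phi}-\sqrt{\mathbb E_{P'}\phi}\big)^2\le\Lambda H^2, \tag{3}$$

$$|\mathbb E_PZ-\mathbb E_{P'}Z|\le\|Z\|_\infty H^2+2H(\mathbb E_{P'}Z^2)^{1/2}. \tag{4}$$

The first is the reverse triangle inequality in $L^2$. The second follows from $x-y=(\sqrt x-\sqrt y)^2+2\sqrt y(\sqrt x-\sqrt y)$ and Cauchy–Schwarz.

The next lemma is a truncated analogue of the single-machine step of Braverman et al. (2016).

**Lemma 7.** *Pass $\xi$ through a channel with output $\sigma$. Let $I$ be the mutual information when $\xi\sim Q$. For every $\Lambda>0$, the output laws for $\xi\sim Q$ and $\xi\sim L\,dQ$ satisfy*

$$H^2\le3\Lambda I+6\,\mathbb E_Q(L-\Lambda)_+.$$

*Proof.* Work under $Q$. Put $\widetilde L=\min(L,\Lambda)$ and $\epsilon=\mathbb E(L-\widetilde L)$. We have $H^2=\mathbb E(\sqrt{\mathbb E[L\mid\sigma]}-1)^2$. Insert $\sqrt{\mathbb E[\widetilde L\mid\sigma]}$ and $\sqrt{\mathbb E\widetilde L}$ between the two terms. The first and last differences have second moment at most $\epsilon$. By (3), applied to the posterior and prior of $\xi$, the middle difference has second moment at most $\Lambda I$. ∎

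The following is a sequential form of the subadditivity of Jayram (2009).

**Lemma 8.** *Let $P$ and $P'$ be laws of a finite sequence. Suppose that the $i$th conditional law under $P$ has density $r_i$ with respect to that under $P'$. Then*

$$H^2(P,P')\le8\sum_i\mathbb E_{P'}(\sqrt{r_i}-1)^2.$$

*Proof.* The function $\phi(x)=(x-1)^2/(x+1)$ lies between $(\sqrt x-1)^2$ and $2(\sqrt x-1)^2$. For $x,r\ge0$,

$$\phi(xr)-\phi(x)-x\phi'(x)(r-1)=\frac{4x^2(r-1)^2}{(1+x)^2(1+xr)}\le4\phi(r),$$

because $(1+x)(1+xr)\ge x(1+r)$. Take $x=r_1\cdots r_{i-1}$ and $r=r_i$. The linear term has mean zero under $P'$. Sum over $i$. ∎

### A.2 Proof of Theorem 1

Set $\sigma_t=\sigma_n$ for $t>n$. Divide the rows into consecutive blocks of length $d$, and let $\bar k=\lceil n/d\rceil$.

**Step 1: two independent continuations.** Fix $j$. Let $U_k$ be the probability that $j\in\widehat S$, given blocks $1,\dots,k$, when all later rows are planted. It is a function of $\sigma_{kd}$ and block $k$. Also $U_0=P_j(j\in\widehat S)$, and $U_k=\mathbf 1\{j\in\widehat S\}$ for $k\ge\bar k$.

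Consider two experiments, $\mathcal A_k$ and $\mathcal B_k$. In both, the blocks before $k$ are null. Block $k$ is planted in $\mathcal A_k$ and null in $\mathcal B_k$. We then continue the run twice, with two independent planted copies of block $k+1$.

An observer sees the blocks before $k$, both copies of block $k+1$, and both states at time $(k+1)d$. The observer does not see block $k$. Let $h_k$ be the squared Hellinger distance between the two laws of this observation. We claim that

$$P_j(j\in\widehat S)^2\le P_0(j\in\widehat S)+10\sum_{k=1}^{\bar k}h_k. \tag{5}$$

Define

$$a_k=\mathbb E_0U_k^2,\qquad V_k=\mathbb E_{\mathcal A_k}(U_k-U_{k-1})^2,\qquad V_k^0=\mathbb E_0(U_k-U_{k-1})^2.$$

Let $D,D'$ be the values of $U_{k+1}-U_{k-1}$ in the two continuations. The observer can compute

$$Z=D\,(U_{k-1}+D'/4)+D'\,(U_{k-1}+D/4).$$

Both parentheses lie in $[0,1]$, so $|Z|\le|D|+|D'|\le2$.

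Given the first $k$ blocks, $D$ and $D'$ are independent with mean $U_k-U_{k-1}$. Under $\mathcal A_k$, that difference has mean zero given the earlier blocks. Hence

$$\mathbb E_{\mathcal A_k}Z=\tfrac12V_k,\qquad \mathbb E_{\mathcal B_k}Z=a_k-a_{k-1}-\tfrac12V_k^0,\qquad \mathbb E_{\mathcal B_k}Z^2\le4(V_k^0+V_{k+1}).$$

By (4), the two means differ by at most

$$2h_k+4\sqrt{h_k(V_k^0+V_{k+1})}\le10h_k+\tfrac12(V_k^0+V_{k+1}).$$

Therefore $a_k-a_{k-1}\ge\frac12(V_k-V_{k+1})-10h_k$. Since $V_{\bar k+1}=0$, summing proves (5).

**Step 2: one row at a time.** Pass from $\mathcal A_k$ to $\mathcal B_k$ by making the rows of block $k$ null, from first to last. Let $g_t^j$ be the squared Hellinger distance caused by changing row $t$. The triangle inequality gives

$$h_k\le d\sum_{t\in\text{block }k}g_t^j,$$

and $g_t^j=0$ for $t>n$. It remains to prove that $p^{-1}\sum_jg_t^j\le21\pi_t(M/p)$.

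Condition on the rows before $t$, which are null for every $j$. Let $x$ be row $t$, and let $z$ be rows $t+1,\dots,kd$. Let $\omega,\omega'$ be rows $kd+1,\dots,t+d-1$ in the two continuations. These collections may be empty. The two states at time $t+d-1$ have the form

$$\sigma=F(x,z,\omega),\qquad \sigma'=F(x,z,\omega').$$

Row $t$ is never read again. By data processing, it is enough to compare the laws of $(z,\omega,\omega',\sigma,\sigma')$.

Let $\zeta_j,\ell_j,\ell_j'$ be the likelihood ratios of column $j$ in $z,\omega,\omega'$. For fixed $(z,\omega,\omega')$ and null $x$, let $I_j$ be the mutual information between $x_j$ and $(\sigma,\sigma')$. Apply Lemma 7 conditionally, with

$$\Lambda=\frac{\lambda}{\zeta_j\max(\ell_j,\ell_j')}.$$

Average over planted $z,\omega,\omega'$, whose density with respect to the null is $\zeta_j\ell_j\ell_j'$. This gives

$$g_t^j\le3\lambda\,\mathbb E_0[\min(\ell_j,\ell_j')I_j]+12\,\mathbb E_0(L_t\zeta_j\ell_j-\lambda)_+. \tag{6}$$

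**Step 3: the information carried by both continuations.** We show that, for every fixed $z$,

$$\sum_j\mathbb E_0[\min(\ell_j,\ell_j')I_j]\le7M. \tag{7}$$

The idea of answering all coordinates from two common lists goes back to simultaneous-message lower bounds (Babai et al., 2003).

Fix $y>0$ with $q(y)=P_0(\ell_j>y)>0$. This probability does not depend on $j$. Draw two lists, each of $N=\lceil1/q(y)\rceil\le2/q(y)$ independent null copies of $\omega$. Let $\Gamma$ collect the $2N$ values of $F(x,z,\cdot)$ on the lists. The entries of $x$ are independent, so for fixed lists

$$\sum_jI(x_j;\Gamma)\le I(x;\Gamma)\le2NM\log2.$$

For each $j$, with probability at least $(1-e^{-1})^2$, both lists contain a member whose column-$j$ likelihood ratio exceeds $y$. Given this event, the first such members are independent, each with the null law conditioned on $\ell_j>y$. Their two messages are part of $\Gamma$. Thus

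$$\sum_j\mathbb E_0[I_j\mathbf 1\{\ell_j>y,\ \ell_j'>y\}]\le q(y)^2\,\frac{2NM\log2}{(1-e^{-1})^2}\le7Mq(y).$$

Integrate over $y$ and use $\int_0^\infty q(y)\,dy=\mathbb E_0\ell_j=1$. This proves (7). Averaging (6) over $j$ and optimizing $\lambda$ completes the proof. ∎

### A.3 Proof of Theorem 2

For column $j$, let $\langle D\rangle$ be $L(D)$ clipped to $[1/\lambda,\lambda]$. For variables indexed by $j$, write $V\approx V'$ if

$$\frac1p\sum_j\mathbb E_0(V-V')^2\le\lambda^{C_K}M/p,$$

where $C_K$ may increase from line to line. All variables compared in this way lie in $[\lambda^{-C_K},\lambda^{C_K}]$. The relation is therefore preserved by a number of products, reciprocals, square roots and conditional expectations that is bounded in terms of $K$.

**Step 1: selection barely biases a typical column.** Let $\sigma$ consist of the states at no more than $K+1$ fixed times. Suppose it determines disjoint sets $D,E$ of times, with $|D|\le(K+1)W$. We claim that

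$$\frac1p\sum_jP_0\{\langle D\rangle\ne L(D)\}\le\frac{C_KM}p,\qquad \mathbb E_0[\langle D\rangle\mid\sigma,\xi_E]\approx1. \tag{8}$$

For a value $c$ of $\sigma$, with associated sets $D_c,E_c$, put $q_c=P_0(\sigma=c\mid\xi_{E_c})$. Given $\sigma=c$ and $\xi_{E_c}$, the rows in $D_c$ have density at most $1/q_c$ with respect to their null law. By concavity, the mean relative entropy is at most

$$\sum_c\mathbb E_0[q_c\log(1/q_c)]\le\sum_cP_0(\sigma=c)\log\frac1{P_0(\sigma=c)}\le(K+1)M.$$

Relative entropy from a product law is superadditive over columns. The conditional law of one column therefore has squared Hellinger distance at most $(K+1)M/p$ from its null law, on average. Now (8) follows from (3) and (1).

By the first part of (8), two bounded-length products of such clipped ratios are related by $\approx$ whenever they would be equal without clipping.

**Step 2: approximate transition kernels.** The full state $\Omega_t=(\sigma_t,\xi_{B_t})$ is a Markov chain. For $I=(t,t']$, its transition kernel under $P_j$ has density

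$$\kappa_I=\mathbb E_0[L(I)\mid\Omega_t,\Omega_{t'}]$$

with respect to its null kernel. We compare it with a kernel that plants only the new rows that survive. Put

$$N_I=B_{t'}\cap I,\qquad \nu_I=\frac{\langle N_I\rangle}{\mathbb E_0[\langle N_I\rangle\mid\Omega_t]}.$$

By (8), $\nu_I\approx\langle N_I\rangle$. Define

$$\mathsf h_I=\mathbb E_0[(\sqrt{\kappa_I}-\sqrt{\nu_I})^2\mid\Omega_t]\le2,\qquad e(I)=\frac1p\sum_j\mathbb E_0[\langle B_t\rangle\mathsf h_I].$$

Suppose first that $|I|\le W$. By (1), replacing $L(I)$ by $\langle I\rangle$ changes $\sqrt{\kappa_I}$ by at most $1/p$ in mean square. Also $\langle I\rangle\approx\langle N_I\rangle\langle I\setminus N_I\rangle$. Applying (8) with $E=B_t\cup B_{t'}$ gives $\mathbb E_0[\langle I\rangle\mid\Omega_t,\Omega_{t'}]\approx\nu_I$. Hence

$$e(I)\le\lambda^{C_K}M/p\qquad(|I|\le W). \tag{9}$$

**Step 3: recursion over time scales.** Split $I$ at $t=t_0<\dots<t_k=t'$ into $k\le K$ intervals $I_i$. Write $\nu_i=\nu_{I_i}$. We claim that

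$$\mathbb E_0[\nu_1\cdots\nu_k\mid\Omega_t,\Omega_{t'}]\approx\nu_I,\qquad \mathbb E_0[\langle B_t\rangle\nu_1\cdots\nu_i\mid\Omega_{t_i}]\approx\langle B_{t_i}\rangle. \tag{10}$$

Discarded rows never return. Thus the disjoint sets $N_{I_1},\dots,N_{I_k}$ have union $N_I\cup D$, where $D$ is disjoint from $B_t\cup B_{t'}$. It follows that $\nu_1\cdots\nu_k\approx\langle N_I\rangle\langle D\rangle$. Conditioning on $\sigma_{t_0},\dots,\sigma_{t_k}$ and the rows in $B_t\cup B_{t'}$ removes $\langle D\rangle$ by (8). Conditioning further down to $(\Omega_t,\Omega_{t'})$ proves the first relation. The second follows in the same way, by writing $B_t\cup N_{I_1}\cup\dots\cup N_{I_i}$ as a disjoint union $B_{t_i}\cup D$.

Apply Lemma 8 to the two chains started at $\Omega_t$ with kernels $\kappa_{I_i}$ and $\nu_i$. Data processing, the triangle inequality and the first relation in (10) give

$$e(I)\le\frac{16}p\sum_j\sum_{i=1}^k\mathbb E_0[\langle B_t\rangle\nu_1\cdots\nu_{i-1}\mathsf h_{I_i}]+\lambda^{C_K}M/p.$$

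Here $\mathsf h_{I_i}$ is a function of $\Omega_{t_{i-1}}$ and is at most 2. The second relation in (10), with $x\le2y+2(\sqrt x-\sqrt y)^2$, yields

$$e(I)\le32\sum_{i=1}^ke(I_i)+\lambda^{C_K}M/p.$$

Iterate this $l=\lceil\log_K\lceil n/W\rceil\rceil$ times and use (9). We obtain

$$e((0,n])\le2(32K)^l\lambda^{C_K}M/p,\qquad (32K)^l\le32K\lceil n/W\rceil^{1+5/\log_2K}.$$

Since $B_0=B_n=\varnothing$, $e((0,n])$ is the average squared Hellinger distance between the laws of $\sigma_n$ under $P_j$ and $P_0$. Finally, (3) gives $P_j(j\in\widehat S)\le2P_0(j\in\widehat S)+2H^2$. ∎

### A.4 Lower bounds for quantile regression

**From missed coordinates to regret.** Under (G), put $\Delta=\beta^*-\beta$ and $\bar f(x)=\mathbb Ef(xZ)$, where $Z\sim N(0,1)$. Gaussian integration by parts gives

$$\mathbb E\psi_t(\beta)=\bar f(\|\Delta\|_2)\Delta,\qquad \mathcal L(\beta)=\int_0^{\|\Delta\|_2}x\bar f(x)\,dx,\qquad |\bar f(x)-f_0|\le C_fx. \tag{11}$$

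Thus $\mathcal L$ is nondecreasing in $\|\Delta\|_2$, and equals $(f_0/2+o(1))\|\Delta\|_2^2$ near zero.

Let $\beta^*=\theta\mathbf 1_S$, and let $\widehat S$ index the $k>s_0$ largest coordinates of $\beta$. If $x$ is the $k$th largest magnitude, then

$$\|\Delta\|_2^2\ge(k-s_0)x^2+|S\setminus\widehat S|(\theta-x)_+^2\ge(1-s_0/k)\,|S\setminus\widehat S|\,\theta^2. \tag{12}$$

**Reduction to one planted column.** Use asymmetric Laplace noise and a uniformly random $S$ of size $s_0\le p/2$. Choose $J$ uniformly from $S$, and put $S'=S\setminus\{J\}$. Condition on the learner's seed, on $S'$, on all the $X_{t,S'}$, and on all the variables

$$Y_t'=\theta X_{tJ}+\varepsilon_t.$$

Given $S'$, the law of these data does not depend on $J$. So $J$ remains uniform on the $p-s_0+1\ge p/2$ other columns. The responses are now fixed. The remaining entries follow the model of Section 2.2, with $Q=N(0,1)$ and

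$$L_t(x)=\frac{f(Y_t'-\theta x)}{\mathbb E_Zf(Y_t'-\theta Z)}.$$

For every value of $Y_t'$, the function $\log L_t$ is $(\theta/b)$-Lipschitz. Gaussian concentration states that an $A$-Lipschitz function $\phi$ satisfies $\mathbb Ee^{q(\phi-\mathbb E\phi)}\le e^{q^2A^2/2}$. Since $\mathbb E_QL_t=1$, we get $-\theta^2/(2b^2)\le\mathbb E_Q\log L_t\le0$, and hence

$$\mathbb E_QL_t^q\le\exp(q^2\theta^2/b^2)\qquad(|q|\ge1). \tag{13}$$

Let $\chi_q$ be this moment averaged over $Y_t'$. For fixed $q>1$, as $\theta\to0$,

$$\chi_q=1+\frac{q(q-1)f_0}{2b}\theta^2+o(\theta^2). \tag{14}$$

To see this, note that $|\log L_t(x)|\le C\theta(1+|x|)$, and that $(L_t(x)-1)/\theta\to x\rho_\tau'(y)/b$ at each $Y_t'=y\ne0$. The density of $Y_t'$ tends to $f$ and is at most $Cf$. Apply dominated convergence to $\theta^{-2}\{L_t^q-1-q(L_t-1)\}$, using $\mathbb E\rho_\tau'(\varepsilon)^2=\tau(1-\tau)=bf_0$.

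For a window learner, fix $d\ge2$ and group the observations into chunks of length $w=\lceil W/(d-1)\rceil$. Treat each chunk as one row. The state after a chunk depends only on the previous state and the last $d$ chunks, so Theorem 1 applies.

For $q>1$, the bound $(x-\lambda)_+\le x^q\lambda^{1-q}$ gives $\mathbb E\pi_t(\alpha)\le2\alpha^{1-1/q}\chi_q^{dw/q}$. Suppose the state at step $n$ determines a list with $|\widehat S|\le M$. By Jensen's inequality,

$$\Big(\frac{\mathbb E|S\cap\widehat S|}{s_0}\Big)^2\le\frac{2M}p+420\,d\,\lceil n/w\rceil\Big(\frac{2M}p\Big)^{1-1/q}\chi_q^{dw/q}. \tag{15}$$

**Proof of Theorem 3(i).** Let the learner write its list into its state at step $n$. This requires at most $M\lceil\log_2(p+1)\rceil=p^{u+o(1)}$ bits. Take $\theta=\theta_r$ and $q=\sqrt{(1-u)/r}>1$. By (14), the last term of (15) is at most $p$ to the power

$$v-(1-u)(1-1/q)+\frac d{d-1}(q-1)r+o(1).$$

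As $d\to\infty$, the constant part tends to $v-(\sqrt{1-u}-\sqrt r)^2<0$. A sufficiently large fixed $d$ proves the claim. ∎

**Lower bounds in Theorem 4.** Put $r_*=(\sqrt{1-u}-\sqrt v)^2$ and fix $0<r<r_*$. Since $s_0\theta_r^2\to0$, the prior lies in the parameter set for large $p$.

Apply Theorem 3(i) to the $k=\lceil s_0\log p\rceil\le M$ largest coordinates of $\beta_t$. By (12) and Markov's inequality,

$$\|\beta_t-\beta^*\|_2^2\ge(1-o(1))s_0\theta_r^2$$

with probability $1-o(1)$, uniformly over $t\le T$ and over learners. By (11), the regret averaged over $S$ is at least

$$(1-o(1))\,Tf_0s_0\theta_r^2/2=(1-o(1))\,br\,s_0T\log p/W.$$

Let $r$ increase to $r_*$.

For a buffer learner, include the time stamps and the final list in the state, and empty the buffer at step $n$. Since $W\le p^{u+o(1)}$, the state still has $p^{u+o(1)}$ bits. Choose $K$ and then $\delta>0$ so that

$$u+v(1+5/\log_2K)+C_K\delta<1.$$

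Set $\lambda=p^\delta$ and $\theta^2=c\log p/W$. Apply (13) with $q=1+2/\delta$ and $q=-2/\delta$. If $c$ is small enough, the corresponding moments of $L(D)$ are at most $p^{1/2}$ whenever $|D|\le(K+1)W$. Markov's inequality bounds the left side of (1) by $4p^{-3/2}\le1/p$, for all values of the conditioned data.

Theorem 2 now gives $\mathbb E|S\cap\widehat S|=o(s_0)$. Equations (11) and (12) yield regret at least $(cf_0/2-o(1))s_0T\log p/W$. Finally, $\mathcal R_T^{\rm buf}\le\mathcal R_T^{\rm win}$, because a window is a particular buffer. ∎

**Lower bound in Theorem 5.** In (15), take $d=2$, $q=\log p$ and $\theta^2=\min(b,R)^2/(W\log p)$. Then $s_0\theta^2\le R^2$. By (13), the right side of (15) is at most $C(1+n/W)M/p$. For small enough constants $c$ and $c'$, this is at most $1/16$ whenever $n\le c'Wp/M$.

The $2s_0$ largest coordinates of the prediction can be listed in $M$ bits. With probability at least $1/2$, that list misses at least half of $S$. By (12), the squared error is then at least $s_0\theta^2/4$. For Laplace noise, $\bar f$ is bounded below on $[0,R]$. By (11), each of these steps has expected excess risk at least $c''s_0/(W\log p)$. Sum over the steps. ∎

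### A.5 Upper bounds

Choose $c_1$ small enough that both algorithms fit in $M$ bits.

**Analysis of Algorithm 1.** Let $\Delta=\beta^*-\beta$ be $(s+s_0)$-sparse with $\|\Delta\|_2\le2R$. Put $g=\mathbb E\psi_t(\beta)$ and $Z=X^\top\Delta$. By (A1) and (A2),

$$\|g\|_2\le L_0\|\Delta\|_2,\qquad \mathcal L(\beta)\le L_0\|\Delta\|_2^2$$

for a constant $L_0$. For a sufficiently large constant $B\ge b_0$, (A1)–(A3) give

$$\langle g,\Delta\rangle\ge m_0\,\mathbb E[|Z|\min(|Z|,b_0)]\ge\frac{m_0b_0}B\Big(\mathbb EZ^2-\frac{\mathbb EZ^4}{B^2}\Big)\ge\mu\|\Delta\|_2^2,$$

where $\mu=m_0b_0m_1/(2B)$. With $\eta=\mu/L_0^2$, it follows that $\|\Delta-\eta g\|_2\le\gamma_0\|\Delta\|_2$, where $\gamma_0=(1-\mu^2/L_0^2)^{1/2}<1$.

For any vector $z$, let $A$ be the set kept by $H_s$, and let $x$ be the smallest kept magnitude. Then $\|z_{S\setminus A}\|_2\le\sqrt{s_0}\,x$ and $\|z_{A\setminus S}\|_2\ge\sqrt{s-s_0}\,x$. This gives the standard bound

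$$\|H_s(z)-\beta^*\|_2\le\Big(1+\sqrt{s_0/(s-s_0)}\Big)\|(z-\beta^*)_{A\cup S}\|_2,$$

which is trivial if $s\ge p$. Put $\gamma=(1+\gamma_0)/2$. Choose an integer $C_*\ge2$ so that the prefactor times $\gamma_0$ is at most $\gamma$.

The score coordinates are sub-Gaussian, and rounding changes their means by $O(1/T)$. With probability at least $1-1/(pT)$, every average in every completed epoch $i$ is therefore within $C\sqrt{\log(pT)/n_i}$ of the corresponding coordinate of $g$. Projection is nonexpansive, and the final rounding costs at most $\sqrt s/T$. On this event,

$$\|\beta^{(i+1)}-\beta^*\|_2\le\gamma\|\beta^{(i)}-\beta^*\|_2+C\sqrt{s_0\log(pT)/n_i}.$$

Since $n_i\le2\gamma^{-l}n_{i-l}$, summing the geometric series gives

$$\|\beta^{(i)}-\beta^*\|_2^2\le Cs_0\log(pT)/n_i. \tag{16}$$

In window mode there are at most $C\log T+T/W$ epochs, each costing $Cs_0\log(pT)$. In sweep mode there are at most $C\log T$ epochs, each costing $C\lceil p/m\rceil s_0\log(pT)$. Predictions are bounded, so the exceptional event contributes $O(1)$. This proves the upper bound in Theorem 5. ∎

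**Analysis of Algorithm 2.** Assume (G) and (R), and put $\delta_p=s_0\log p/W\to0$. All estimates below are uniform over $\beta^*$ and $f$.

The first stage takes $O(W)$ observations and has regret $O(s_0\log^2p)$. By (16), outside an event of probability $1/(pT)$, the vector $\Delta=\beta^*-\widehat\beta$ satisfies $\|\Delta\|_2^2=O(\delta_p)$. Condition on such a $\widehat\beta$. By (11), subsequent scores have mean $\bar f\Delta$, where $\bar f=f_0+o(1)$.

*Screening.* We claim that a coordinate with $|\Delta_j|\ge\theta_r$ is selected in each epoch with probability at least

$$p^{-(\sqrt{1-u}-\sqrt r)_+^2-o(1)}. \tag{17}$$

By symmetry, suppose $\Delta_j>0$. Within the screening window, put

$$e_t=\tau-\mathbf 1\{Y_t\le X_t^\top\widehat\beta\},\qquad V=\sum_te_t^2,\qquad G_l=\sum_tX_{tl}e_t.$$

Given the noise and the columns in $\operatorname{supp}(\Delta)$, the other $G_l$ are independent $N(0,V)$ variables. Let $x=\sqrt{2\log(8p/m)}$. By Markov's inequality, with conditional probability at least $1/2$, at most $m/2$ of them have magnitude at least $x\sqrt V$. Also $\|\Delta\|_0\le m/2$ for large $p$. So $j$ is selected with probability at least $\frac12\mathbb P(G_j\ge x\sqrt V)$.

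Put $v_0=\tau(1-\tau)$. Since $\|\Delta\|_2\to0$, both $\mathbb Ee_t^2$ and $\operatorname{Var}(X_{tj}e_t)$ tend to $v_0$. Moreover,

$$\mathbb EG_j\ge(1-o(1))\sqrt{2v_0rW\log p},\qquad x^2=(2(1-u)+o(1))\log p.$$

Fix $\epsilon>0$. Hoeffding's inequality gives $\mathbb P(V>(1+\epsilon)v_0W)\le e^{-c_\epsilon W}$, which is smaller than every power of $1/p$.

The summands of $G_j$ are independent, identically distributed and uniformly sub-Gaussian, and $\log p=o(W)$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998) therefore gives the moderate deviation estimate

$$\mathbb P\big(G_j-\mathbb EG_j\ge y\sqrt{2v_0W\log p}\big)=p^{-y^2+o(1)}$$

for each fixed $y>0$. Take $y=(\sqrt{1-u}-\sqrt r)_++\epsilon$ and let $\epsilon$ decrease to zero. This proves (17).

Suppose now that $\sqrt r+\sqrt v>\sqrt{1-u}$. Choose $v'\in(0,v)$ satisfying the same inequality, and put $T_1=Wp^{v'}=o(T)$. By time $T_1$ there have been $p^{v'-o(1)}$ independent screenings. By (17), outside an event of probability $s_0\exp(-p^c)$, every $j\notin\operatorname{supp}(\widehat\beta)$ with $|\beta_j^*|\ge\theta_r$ has been examined. The coordinates of $\operatorname{supp}(\widehat\beta)$ are examined in every epoch.

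*Thresholding.* Choose $C_1$ so that, with probability at least $1-1/(pT)$, all accumulated averages satisfy $|\bar\psi_j-\bar f\Delta_j|\le\vartheta$. Then $\operatorname{supp}(\widehat\Delta)\subseteq\operatorname{supp}(\Delta)$, so no reset occurs. Every examined coordinate satisfies

$$|\widehat\Delta_j-\Delta_j|\le|\bar f/f_0-1|\,|\Delta_j|+2\vartheta/f_0. \tag{18}$$

Since $\vartheta=O(W^{-1/2})=o(\theta_r)$, examined coordinates with $|\Delta_j|\ge\theta_r$ are always retained. This proves Theorem 3(ii).

*Regret.* By (18), the examined coordinates contribute $o(\delta_p)+O(s_0/W)=o(\delta_p)$ to the squared error. After the first stage, the squared error is always $O(\delta_p)$. After time $T_1$, it is at most $s_0\theta_r^2+o(\delta_p)$. The exceptional events contribute $O(1)$ to the regret. Thus, by (11), for every $r>r_*$,

$$\mathcal R_T\le O(s_0\log^2p+T_1\delta_p)+(f_0/2+o(1))\,Ts_0\theta_r^2=(br+o(1))\,T\delta_p.$$

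Let $r$ decrease to $r_*$. This proves the upper bound in (2) and completes Theorem 4. ∎

### A.6 Proof of Corollary 6

For the lower bound, use $N+1$ segments of length $T$ with independent uniformly random supports. On each segment, all earlier data can be included in the learner's seed. The averaged lower bound of A.4 then applies to every segment, and the bounds add.

For the upper bound, put $T'=\lfloor T/W\rfloor$. Since $W=p^{o(1)}$, we have $T'/W=p^{v+o(1)}$. By Theorem 4, the complete runs that contain no changepoint cost at most $(1+o(1))(N+1)\mathcal R_T^{\rm win}$ in total.

At most $N+1$ runs are incomplete or contain a changepoint. Predictions are bounded, so each costs $O(T/W)$. By (2), this is $o(\mathcal R_T^{\rm win})$. ∎
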